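# Echo of the Cutoff: Tight Privacy Amplification for Post-Sparsified Personalized Federated Learning with Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning, a user's privacy loss grows with the dimension $d$ of her gradient. Post-sparsification counters this growth: each user perturbs every coordinate with her own budget $\epsilon$, keeps the $b$ noisy values of largest magnitude, and pads the rest before each coordinate is shuffled among $n$ users. Selection alone lowers the loss from about $\epsilon\sqrt d$ to $\epsilon\sqrt b$, and shuffling alone divides it by $\sqrt n$. We ask whether the two gains combine, and show that they need not. Selection leaves a data-dependent cutoff that survives shuffling. For the S-APES framework of Liu et al. (2023), the worst-case user-level loss in the high-privacy regime has order
$$\min\{\epsilon b^{3/4},\sqrt{\epsilon b}\}\sqrt{\ln(1/\delta)/n}.$$
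Hence the published $\sqrt b$ guarantee is false, and sparsifying can turn a vanishing loss into an unbounded one. A general upper bound traces the excess to the local budget of the output's magnitude. It yields a repaired framework, T-APES, whose loss has order $\epsilon\sqrt{b\ln(1/\delta)/n}$ for every profile of budgets.

## 1 Introduction

Federated learning (McMahan et al. 2017) trains a model from gradients that users compute on their own data. Local differential privacy (LDP) protects these gradients, and a shuffler strengthens the protection by hiding who sent each value (Bittau et al. 2017; Erlingsson et al. 2019). A gradient has many coordinates, however, and their privacy losses accumulate.

Liu et al. (2023) address this problem for users with personalized budgets. Their framework APES perturbs each coordinate with the Clip-Laplace Mechanism and shuffles the coordinates separately. Its refinement S-APES keeps only the $b$ largest noisy magnitudes of each user and replaces her other entries by perturbed zeros. Their Proposition 1 then charges a user for $2b$ shuffled coordinates instead of $d$.

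Each ingredient has been studied on its own. Sharp analyses exist for shuffling one message per user, with uniform budgets (Balle et al. 2019; Feldman, McMillan, and Talwar 2022, 2023; Takagi and Liew 2026) and with personalized ones (Chen, Cao, and Ge 2024; Liu et al. 2024). Without a shuffler, one-shot top-$b$ selection costs only $O(b)$ compositions (Qiao, Su, and Zhang 2021; Cohen and Lyu 2023). Padding of sparse updates appears in FLAME (Liu et al. 2021), which selects before perturbing. None of these analyses covers selection followed by coordinate-wise shuffling. Selection makes a user's coordinates dependent, so composition does not apply. It also precedes the shuffler, so it is not a post-processing of the shuffled view.

**Table 1.** User-level loss, omitting logarithms.

| Method | Shuffling | Selection | Loss |
|---|---|---|---|
| Uniform shuffling and composition | ✓ | ✗ | $\epsilon\sqrt{d/n}$ |
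| One-shot selection | ✗ | ✓ | $\epsilon\sqrt b$ |
| S-APES, as published | ✓ | ✓ | $\epsilon\sqrt{b/n}$ (false) |
| S-APES, Corollary 1 | ✓ | ✓ | $\min\{\epsilon b^{3/4},\sqrt{\epsilon b}\}/\sqrt n$ |
| T-APES, Corollary 2 | ✓ | ✓ | $\epsilon\sqrt{b/n}$ |

We determine what the combination provides (cf. Table 1). The contributions are as follows.

(i) We give a counting attack on the cutoff between kept and discarded entries. It disproves the user-level bound of S-APES and shows that S-APES can be far less private than APES.

(ii) We prove a user-level amplification bound for post-sparsification with personalized randomizers of bounded density. The bound does not depend on $d$, and it matches the attack up to constants, including the factor $\sqrt{\ln(1/\delta)}$.

(iii) We show that a change of randomizer restores the $\sqrt b$ rate, with the same output range, selection rule and padding rule.

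## 2 Preliminaries

This section fixes the model and recalls the tools. Throughout, $K$ and $c$ denote large and small positive absolute constants that may change from line to line. We assume $0<\delta\le1/16$ and write $L=\ln(1/\delta)$ and $\beta=b/d$.

### 2.1 Central and Local Differential Privacy

**Definition 1 (Indistinguishability).** Laws $P,P'$ are $(\epsilon,\delta)$-*close* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for all events $A$. A mechanism is $(\epsilon,\delta)$-DP if its outputs on neighboring datasets are $(\epsilon,\delta)$-close. A randomizer is $(\epsilon,\delta)$-LDP if its outputs on any two inputs are, and it is $\epsilon$-LDP if this holds with $\delta=0$.

We scale the clip bound to 1 and let $\omega$ be the uniform law on $[-1,1]$. A randomizer $M:[-1,1]\to[-1,1]$ is *regular* if every $M(g)$ has an $\omega$-density with values in $[1/e,e]$.

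**Definition 2 (Clip-Laplace Mechanism; Liu et al. 2023).** With budget $\epsilon\le1$ and $\lambda=\epsilon/2$, the output on input $g$ has density proportional to $e^{-\lambda|z-g|}$ on $[-1,1]$.

This mechanism is $\epsilon$-LDP by their Theorem 1. It is regular because each density varies by a factor of at most $e^\epsilon$.

### 2.2 Shuffle-based Privacy

User $i\in[n]$ holds $g_i\in[-1,1]^d$ and a randomizer $M_i$ with per-coordinate budget $\epsilon_i\in(0,1]$. One round has three stages.

- *Perturbation.* She draws $Z_{ik}\sim M_i(g_{ik})$ independently for $k\in[d]$.
- *Post-sparsification.* She keeps the $b$ entries of largest magnitude and replaces each other entry by a *pad*, an independent draw from $M_i(0)$.
- *Shuffling.* For each $k$, the analyzer receives the multiset of the $n$ values in coordinate $k$.

With Clip-Laplace this is S-APES, and omitting the second stage gives APES. Those frameworks also forward a permuted list of budgets. Budgets are fixed parameters, so this list is independent of the data and we omit it.

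We study user 1 and write $\epsilon=\epsilon_1$. Her *user-level central loss* $\epsilon^{uc}$ is the least number such that the analyzer's views on any two datasets differing only in $g_1$ are $(\epsilon^{uc},\delta)$-close. The guarantee of a framework is the largest such loss over its users.

### 2.3 Privacy Tools

**Lemma 1 (Uniform Shuffling; Feldman, McMillan, and Talwar 2022).** If $n\ge KL$ users run the same $(\epsilon,\delta_0)$-LDP randomizer with $\epsilon\le1$, the shuffled output is $(K\epsilon\sqrt{L/n},\ \delta+Kn\delta_0)$-DP.

**Lemma 2 (Advanced Composition; Dwork and Roth 2014).** The composition of $r$ mechanisms, each $(\epsilon,\delta_0)$-DP with its own randomness, is $(\epsilon\sqrt{2rL}+r\epsilon(e^\epsilon-1),\ \delta+r\delta_0)$-DP.

**Lemma 3 (One-Shot Selection; Cohen and Lyu 2023).** For $\epsilon<1$, releasing the indices and values of the $b$ best among independent $\epsilon$-DP outputs is $(K\epsilon\sqrt{bL},\ \delta+2^{-cb})$-DP.

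We use the usual Chernoff and Bernstein bounds for a sum $N$ of independent indicators with mean $\mu$. In particular, $\ln\mathbb E e^{\theta(N-\mu)}\le\theta^2\mu$ for $|\theta|\le1$, and $\Pr[N\ge r]\le2^{-r}$ for $r\ge6\mu$.

## 3 Proposed Methods

We first describe the attack, then the parameter that governs it, and then the repair.

### 3.1 Cutoff Attack

Call $t(z)=1-|z|$ the *depth* of a value $z$. A user keeps her $b$ shallowest entries, and her *cutoff* is the depth of the last one. The attack fixes a window of depths near the cutoff of user 1 and counts the messages in it, over all coordinates together.

The idea, made precise in Appendix B, is as follows. Under Clip-Laplace, changing her gradient from $\mathbf 1$ to $\mathbf 0$ moves her cutoff past about $\epsilon b$ entries. The cutoff also fluctuates by about $\sqrt b$ entries. A window holding about $w=\max\{\epsilon b,\sqrt b\}$ entries per user therefore sees a signal of order $\epsilon b$. If the other users' cutoffs lie elsewhere, the noise is only of order $\sqrt{nw}$.

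### 3.2 Tilt Mechanism and T-APES Framework

The cutoff depends only on magnitudes, which suggests a second privacy parameter.

**Definition 3 (Magnitude Budget).** A randomizer $M$ has magnitude budget $\gamma$ if $g\mapsto|M(g)|$ is $\gamma$-LDP.

One may always take $\gamma=\epsilon$. The following instance of the exponential mechanism (McSherry and Talwar 2007) does much better.

**Definition 4 (Tilt Mechanism).** With budget $\epsilon\le1$ and $\lambda=\epsilon/2$, the output on input $g$ has density proportional to $e^{\lambda gz}$ on $[-1,1]$. **T-APES** is the framework of Section 2.2 with this randomizer.

**Theorem 1 (Local Bound).** The Tilt Mechanism is regular and $\epsilon$-LDP, and it has magnitude budget $\epsilon^2/4$.

The proof is in Appendix A.

*Discussion.* Tilt and Clip-Laplace coincide at $g=\pm1$. For $g\ge0$, an output of magnitude $u$ has conditional mean $u\tanh(\lambda gu)$ under Tilt and $u\tanh(\lambda\min\{g,u\})$ under Clip-Laplace. The first is at least $u$ times the second, so large entries carry comparable signal under both.

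## 4 Privacy Analysis

We recall the available bounds, state the new ones, and then give the amplification argument.

### 4.1 Baseline Results

Let all budgets equal $\epsilon$, and let $n\ge K\ln(d/\delta)$. Lemmas 1 and 2 bound the loss of APES by
$$K\epsilon\sqrt{dL\ln(d/\delta)/n},\tag{1}$$
provided this quantity is at most 1. For S-APES, Lemma 3 gives order $\epsilon\sqrt{bL}$ and ignores the shuffler.

Proposition 1 of Liu et al. (2023) asserts that S-APES has loss at most
$$\epsilon^c\sqrt{4bL}+2b\epsilon^c(e^{\epsilon^c}-1),\tag{2}$$
where $(\epsilon^c,\delta^c)$ is the guarantee for one shuffled coordinate and $2b\delta^c<\delta$. For equal budgets, this amounts to (1) with $b$ in place of $d$.

### 4.2 Main Results

**Theorem 2 (User-Level Upper Bound).** Let all randomizers be regular. Let $M_1$ be $\epsilon$-LDP with magnitude budget $\gamma\le\epsilon\le1$, and put
$$\Phi=\epsilon^2b+\min\{\gamma^2b^{3/2},\ \gamma b\}.$$
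Suppose that
$$K\le b\le d/2,\qquad L\le\min\{\sqrt b,\epsilon b\},\qquad n\ge K\big(\ln d+(\sqrt b+\Phi)L\big).\tag{3}$$
Then $\epsilon^{uc}\le K\sqrt{\Phi L/n}$.

*Discussion.* The first term of $\Phi$ pays for the kept values and the second for the cutoff. Neither $d$ nor the other users' budgets appear in the bound.

**Theorem 3 (User-Level Lower Bound).** Consider S-APES with $K\le b\le d/2$, any $n$, and any budgets in $(0,1]$. Put
$$n_{\rm eff}=1+n\max\{\epsilon,b^{-1/2}\}+\sum_{i\ge2}\exp\big(-cb\max\{\epsilon,\epsilon_i\}^2\big).$$
Then
$$\epsilon^{uc}\ge c\,\epsilon\sqrt b\,\min\big\{1,\sqrt{L/n_{\rm eff}}\big\}-2\delta^{1/4}.$$

*Discussion.* The number $n_{\rm eff}$ is the size of the crowd that hides the cutoff of user 1. A neighbor counts fully only when both budgets are too small to separate the two cutoffs. The proof is in Appendix B.

**Corollary 1 (S-APES).** Assume (3) with $\gamma=\epsilon$, and assume $\max\{\epsilon,\epsilon_i\}\ge K\sqrt{(\ln b)/b}$ for every $i\ge2$. Then S-APES satisfies
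$$c\,\epsilon^*-2\delta^{1/4}\le\epsilon^{uc}\le K\epsilon^*,\qquad \epsilon^*=\min\{\epsilon b^{3/4},\sqrt{\epsilon b}\}\sqrt{L/n}.$$
The upper bound holds without the assumption on the $\epsilon_i$.

*Proof.* Theorem 2 gives the upper bound, since $\epsilon^2b\le\min\{\epsilon^2b^{3/2},\epsilon b\}$. For the lower bound, each exponential in $n_{\rm eff}$ is at most $b^{-1/2}$, and $nb^{-1/2}\ge L\ge1$. Both $n_{\rm eff}$ and $L$ are thus at most $3n\max\{\epsilon,b^{-1/2}\}$. Apply Theorem 3. ∎

**Corollary 2 (T-APES).** Assume (3) with $\gamma=\epsilon^2/4$. For every profile of budgets, T-APES satisfies
$$c\,\epsilon\sqrt{bL/n}-2\delta^{1/4}\le\epsilon^{uc}\le K\epsilon\sqrt{bL/n}.$$

The upper bound follows from Theorems 1 and 2. The lower bound is proved in Appendix B.

### 4.3 Privacy Amplification Analysis

The proof of Theorem 2 has three steps. (i) The other users' pads provide independent echoes in every coordinate. (ii) These echoes hide any sufficiently spread-out set of entries, however dependent its members are. (iii) Two runs of user 1 are coupled so that they differ only in such a set. The proofs of Lemmas 5–7 are in Appendix A.

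Assume $K\le b\le d/2$, and let $p$ be an even integer with $2\le p\le2\sqrt b$. Call a law *flat* if its $\omega$-density lies in $[1/8,8]$. Define the *head* $H=\{z:t(z)\le q\}$, where $q=\min\{16\beta,31/32\}$. Every flat law $P$ satisfies
$$1.5\beta\le P(H)\le128\beta,\qquad P(H^c)\ge1/256.\tag{4}$$
So under a product of flat laws, all kept entries lie in $H$ except with probability $e^{-cb}\le e^{-2p}$.

**Step (i).** Let $\pi=M_1(0)$. A *partial vector* $\Xi$ is a set $S\subseteq[d]$ with values $z_S$. Its *reduced view* $O(\Xi)$ consists of $d$ multisets of size $m$. For $k\in S$, the $k$-th multiset holds $z_k$ and $m-1$ independent draws from $\pi$. For $k\notin S$, it holds $m$ such draws. The reduced view of a product law is $O(\Xi)$, where $\Xi$ consists of the $b$ shallowest entries of a sample.

The next lemma applies to pads the blanket and clone decompositions of Balle et al. (2019) and Feldman, McMillan, and Talwar (2022).

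**Lemma 4 (Padding Echoes).** Let $m=\lceil cn\rceil$. Up to total variation $de^{-cn}$, the analyzer's view is a randomized function of the reduced view of $\bigotimes_kM_1(g_{1k})$. This function does not depend on $g_1$.

*Proof.* Fix $i\ge2$ and $k$. By (4), $Z_{ik}\notin H$ with probability at least $1/256$. Independently, at least $b$ other entries of user $i$ lie in $H$ with probability at least $1/2$. When both happen, she pads coordinate $k$.

Since $M_i(0)\ge e^{-2}\pi$, a pad can be generated by tossing a coin of bias $e^{-2}$ and drawing from $\pi$ on heads. Call such a pad an *echo*. Users are independent, so every coordinate has at least $m-1$ echoes except with probability $de^{-cn}$. The function simulates users $2,\dots,n$, omits the first $m-1$ echoes in each coordinate, and inserts the reduced view. ∎

**Step (ii).** The next lemma replaces composition. It requires only upper bounds on joint inclusion probabilities. We write $\mathbb E[\psi;A]$ for $\mathbb E[\psi\mathbf 1_A]$.

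**Lemma 5 (Hiding).** Let $G$ be a fixed partial vector. Let $\Xi=(S,z_S)$ be a random partial vector on the other coordinates, and let $\psi\ge0$ be an integrable random weight. Assume that $(\Xi,\psi)$ is independent of the draws from $\pi$. Suppose that, for some $\Psi\ge0$, some function $0\le h\le a$ and every nonempty $T$,
$$\mathbb E[\psi;\ T\subseteq S,\ z_T\in dz]\le\Psi\prod_{k\in T}h(z_k)\,\pi(dz_k).\tag{5}$$
Put $v=\frac dm\int h^2d\pi$, and suppose $\sqrt{pv}+pa/m\le\kappa\le1$. Then for every event $A$, with $x=\Pr[O(G)\in A]$,
$$\big|\mathbb E[\psi;\ O(G\cup\Xi)\in A]-x\,\mathbb E\psi\big|\le K\kappa\Psi\,(x+e^{-p}).$$

**Step (iii).** We change the signs and the magnitudes separately.

**Lemma 6 (Signs).** For each $k$, let $P_k,P'_k$ be flat laws with the same law of magnitude and with $P_k'\ge e^{-2\epsilon}P_k$. If $\kappa=(\epsilon b+p)\sqrt{p/(bm)}\le c$, the reduced views of the two products are $(K\kappa,Ke^{-p})$-close.

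**Lemma 7 (Magnitudes).** For each $k$, let $P_k,P'_k$ be flat laws with $e^{-\gamma}P_k\le P_k'\le e^\gamma P_k$, where $\gamma\le1$. If $\max\{\sqrt b,\gamma b\}\,p\le cm$, the reduced views of the two products are
$$\big(K\min\{\gamma b^{3/4},\sqrt{\gamma b}\}\sqrt{p/m},\ Ke^{-p}\big)\text{-close}.$$

*Proof of Theorem 2.* Let $P_k=M_1(g_{1k})$ and $P'_k=M_1(g'_{1k})$. Let $P''_k$ draw its magnitude as $P'_k$ does, and its sign given the magnitude as $P_k$ does. The density of $P''_k$ is within a factor $e^\gamma$ of that of $P_k$, so $P_k''$ is flat. It is also within a factor $e^{2\epsilon}$ of that of $P'_k$.

Apply Lemma 7 to $(P,P'')$ and Lemma 6 to $(P'',P')$, and then apply Lemma 4. The total additive error is $K(e^{-p}+de^{-cn})$. Choose an even $p\in[L+K_0,L+K_0+2]$, with $K_0$ an absolute constant such that $Ke^{-p}\le\delta/2$. For a large enough constant in (3), we have $p\le2\sqrt b$, both lemmas apply, and $Kde^{-cn}\le\delta/2$. Since $p\le KL\le K\epsilon b$, the two losses sum to at most $K\sqrt{\Phi L/n}$. ∎

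## 5 Examples

Three settings illustrate the bounds.

**Sparsification can increase the loss.** Let all budgets equal $n^{-1/2}$, and let $b=\lceil n^{7/4}\rceil$, $d=5b$ and $\delta=n^{-2}$. By (1), APES has loss $O(n^{-1/8}\ln n)$, and (2) claims the same order for S-APES. But $n_{\rm eff}\le3\sqrt n$ for large $n$, so Theorem 3 gives $\epsilon^{uc}\ge cn^{1/8}$ for S-APES. The loss tends to zero without sparsification and to infinity with it. In particular, (2) is false.

**A cautious user is harmed by liberal neighbors.** Let $\epsilon\sqrt{b\ln(n/\delta)}\le c$ and $\ln(n/\delta)\le cb$, and assume (3). If everybody uses budget $\epsilon$, then Lemmas 3 and 1, applied to whole padded vectors, bound the loss by $K\epsilon\sqrt{bL\ln(n/\delta)/n}$. If the others use budget 1, Corollary 1 gives the rate $\epsilon b^{3/4}\sqrt{L/n}$. Their budgets change each density by only a constant factor, yet they change the exponent of $b$. This also shows that Corollary 1 needs some condition on the other budgets.

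**The shuffler can be almost useless.** Let $b\ge n^2$ and $\epsilon\le b^{-1/2}$, and let the others use budget 1. Then $n_{\rm eff}\le3$, so $\epsilon^{uc}\ge c\epsilon\sqrt b-2\delta^{1/4}$. The main term is within a factor $O(\sqrt L)$ of Lemma 3, which uses no shuffler.

## 6 Conclusion

Top-$b$ selection and coordinate-wise shuffling interact through the cutoff. Under Clip-Laplace the cutoff dominates the privacy loss. A magnitude budget of order $\epsilon^2$ removes the excess and gives the $\sqrt b$ rate that post-sparsification was designed for.

Our results concern one round, and (3) confines the upper bound to losses of at most constant order. The constants are not optimized, so the counterexample does not decide whether the particular values in the experiments of Liu et al. (2023) are valid. Numerical accounting, upper bounds for large losses, and the training accuracy of T-APES remain open.

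## Appendix

Section A contains the omitted proofs of the upper bounds, and Section B those of the lower bounds.

### A Upper Bounds

#### Proof of Theorem 1

The $\omega$-density is $e^{\lambda gz}/C(g)$, where $C(g)=\int_0^1\cosh(\lambda gu)\,du$. It varies in $z$ by a factor of at most $e^\epsilon$, which gives regularity.

For $g>g'$, the log ratio of the densities is largest at $z=1$. There it is an increment of $\lambda g-\ln C(g)$. This function increases because $|(\ln C)'|\le\lambda$, and its total increment on $[-1,1]$ is $2\lambda=\epsilon$ because $C$ is even. The case $g<g'$ is symmetric.

The magnitude has density $\cosh(\lambda gu)/C(g)$. Its numerator and denominator both lie in $[1,e^{\lambda^2/2}]$, so two inputs give a ratio of at most $e^{\lambda^2}$. ∎

#### Proof of Lemma 5

The multisets in the coordinates of $G$ are independent of everything else. We condition on them and average at the end.

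List each remaining multiset in uniformly random order as $X_{k1},\dots,X_{km}$, and let $\hat\pi_k$ be its empirical measure. Under $O(G)$, all $X_{kj}$ are independent with law $\pi$. Norms below refer to this law.

Let $f_{S_0}$ be the density of $\mathbb E[\psi;S=S_0,z_S\in dz]$ with respect to $\pi^{S_0}$. A planted value occupies a uniformly random position in its list. The $\psi$-weighted law of $O(G\cup\Xi)$ therefore has density
$$\Lambda=\sum_{S_0}\int f_{S_0}\,d\bigotimes_{k\in S_0}\hat\pi_k .$$
Writing $\hat\pi_k=\pi+(\hat\pi_k-\pi)$ gives the Hoeffding expansion
$$\Lambda-\mathbb E\psi=\sum_{T\ne\emptyset}\int r_T\,d\bigotimes_{k\in T}(\hat\pi_k-\pi),$$
where $r_T$ is the density of the left side of (5).

With the other coordinates fixed, this expression is affine in $\hat\pi_k-\pi$. By standard symmetrization (Ledoux and Talagrand 1991), its $p$-th moment does not decrease when $\hat\pi_k-\pi$ is replaced by $\frac2m\sum_j\sigma_{kj}\delta_{X_{kj}}$. Here the $\sigma_{kj}$ are independent uniform signs and $\delta_X$ is a point mass. Make this replacement for each $k$ in turn.

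Given $X$, the result is a polynomial in $\sigma$ with nonnegative coefficients. Put $U_k=\frac2m\sum_j\sigma_{kj}h(X_{kj})$ and $U=\sum_kU_k$. By (5), the coefficients are at most those of $\Psi(\prod_k(1+U_k)-1)$, and hence at most those of the power series $\Psi(e^U-1)$. Every monomial in $\sigma$ has mean 0 or 1, and $p$ is even. Thus
$$\|\Lambda-\mathbb E\psi\|_p\le\Psi\|e^U-1\|_p .$$

The variable $pU/\kappa$ is a sum of independent symmetric terms bounded by 2, with total variance at most $4vp^2/\kappa^2\le4p$. Since $\cosh y\le1+y^2$ for $|y|\le2$, we get $\mathbb Ee^{p|U|/\kappa}\le2e^{4p}$. Convexity and $\kappa\le1$ give $|e^U-1|\le\kappa e^{|U|/\kappa}$. Hence $\|e^U-1\|_p\le2e^4\kappa$.

By Hölder's inequality, the quantity in the lemma is at most $2e^4\kappa\Psi x^{1-1/p}$. Finally, $x^{1-1/p}\le e(x+e^{-p})$. ∎

#### Proof of Lemma 6

We split each output into a common part and an input-dependent part, a standard device that Cohen and Lyu (2023) also use.

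Give both runs the same magnitudes. Independently, *mark* each coordinate with probability $\eta=1-e^{-2\epsilon}$. An unmarked coordinate gets the same sign in both runs, drawn from the conditional law under $P_k$. A marked coordinate gets its sign from the residual law of its run, which exists because $P'_k\ge(1-\eta)P_k$.

Both runs keep the same coordinates. Let $G$ consist of the unmarked kept entries, let $\tau$ be their largest depth, and let $r=b-|G|$. Call $G$ *good* if it is nonempty and
$$r\le r_0:=12\epsilon b+2p,\qquad \beta/160\le\tau\le q.$$
We have $r\sim\mathrm{Bin}(b,\eta)$, so $\Pr[r>r_0]\le e^{-p}$. Except with probability $Ke^{-cb}$, we have $|G|\ge b/10$, fewer than $b/10$ entries have depth below $\beta/160$, and all kept entries lie in $H$. So $G$ is good except with probability $Ke^{-p}$.

Fix a good $G$, and let $I$ be the set of other coordinates. For $J\subseteq I$, let $N_J$ count the entries of $J$ with depth below $\tau$. To produce $G$, the coordinates in $I$ must satisfy two conditions: $N_I\le r$, and their $r$ shallowest entries are marked. The second has probability $\eta^r$ whatever the depths are. Given $G$, the depths in $I$ thus have their product law conditioned on $N_I\le r$. The remaining kept entries $\Xi=(S,z_S)$ are the $r$ shallowest in $I$.

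If $T\subseteq S$ and $N_I\le r$, then $N_{I\setminus T}\le r-|T|$. Magnitudes have density at most 8 and there are two signs. So in either run,
$$\Pr[T\subseteq S,\ z_T\in dz\mid G]\le\frac{\Pr[N_{I\setminus T}\le r-|T|]}{\Pr[N_I\le r]}\prod_{k\in T}16\,\omega(dz_k),$$
where the fraction is computed under the product law. By (4), its numerator is at most $256^{|T|}\Pr[N_I\le r-|T|]$.

Each indicator in $N_I$ has odds at least $c\beta$. For $j<r$, counting the ways to add one index to a $j$-subset gives
$$(j+1)\Pr[N_I=j+1]\ge(|I|-j)\,c\beta\Pr[N_I=j]\ge cb\Pr[N_I=j].$$
The fraction is therefore at most $(Kr/b)^{|T|}$.

Let $\psi$ indicate that all values of $\Xi$ lie in $H$. Then (5) holds with $\Psi=1$ and $h=K(r_0/b)\mathbf 1_H$. Here $v\le Kr_0^2/(bm)$ and $\sqrt{pv}+pa/m\le K\kappa$. Apply Lemma 5 and average over $G$. The reduced view $O$ of either run satisfies
$$\big|\Pr[O\in A]-\Pr[O(G)\in A]\big|\le K\kappa\Pr[O(G)\in A]+Ke^{-p}.$$
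Since $G$ is common to both runs, the lemma follows. ∎

#### A Weighted Comparison

When magnitudes change, the cutoff moves, and the entries near it must also be hidden.

Let $P_k$ be flat, and let functions $s_k$ satisfy $|s_k|\le1/2$ and $\int s_k\,dP_k=0$. Draw $Z\sim\bigotimes_kP_k$. Form $Z^\eta$ by marking each coordinate independently with probability $\eta$ and redrawing the marked ones from $(1+s_k)P_k$. Thus $Z^\eta\sim\bigotimes_k(1+\eta s_k)P_k$. Let $O^0$ and $O^\eta$ be the reduced views of the $b$ shallowest entries of $Z$ and of $Z^\eta$.

**Lemma 8 (Window).** Let $0\le\eta\le\eta_0$, $b^{-1/2}\le\eta_0\le c$ and $\kappa=\sqrt{\eta_0bp/m}\le c$. Let $\psi=\psi(Z)\ge1$ change by at most 1 when one coordinate of $Z$ changes. Then for every event $A$,
$$\big|\mathbb E[\psi;O^\eta\in A]-\mathbb E[\psi;O^0\in A]\big|\le K\kappa\,\mathbb E[\psi;O^0\in A]+Ke^{-p}\|\psi\|_2 .$$

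*Proof.* Let $w=\lceil2000\eta_0b\rceil$, so that $1000p\le w\le b/2$. Let $G$ consist of the $b-w$ shallowest unmarked entries, or of all unmarked entries if there are fewer. Let $\tau$ be their largest depth, and put
$$W=\{z:\tau<t(z)\le\tau+40w/d\}.$$
Call $G$ *good* if $|G|=b-w$ and $\tau\le q$. Given a good $G$, the other coordinates are independent. Each is conditioned on being marked or deeper than $\tau$, an event of probability at least $1/256$.

Let $\mathcal E$ be the event that:

- (a) at least $b$ unmarked entries lie in $H$;
- (b) at most $w$ marked coordinates have $Z_k\in H$ or $Z_k^\eta\in H$;
- (c) at least $w$ unmarked entries lie in $W$.

By (4), the count in (a) has mean at least $1.35b$, and the count in (b) has mean at most $320\eta b\le w/6$. Condition (a) makes $G$ good. If $\tau+40w/d>1$, then (a) implies (c). Otherwise, given a good $G$, the count in (c) has mean at least $\frac d2\cdot0.9\cdot\frac{5w}d>2w$. Chernoff bounds give $\Pr[\mathcal E^c]\le3e^{-2p}$.

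On $\mathcal E$, both runs keep all of $G$, since at most $w$ marked entries precede an entry of $G$. Every other kept entry is either unmarked and in $W$, or marked and in $H$. Let $\Xi$ denote these other entries in one of the runs.

Changing one coordinate changes $\psi$ by a factor of at most 2. By conditional independence, fixing the marks and values in a set $T$ therefore multiplies $\mathbb E[\psi\mid G]$ by at most $2^{|T|}$. So, given a good $G$, condition (5) holds for the weight $\psi\mathbf 1_{\mathcal E}$ with
$$\Psi=\mathbb E[\psi\mid G],\qquad h=K(\mathbf 1_W+\eta\mathbf 1_H).$$
Here $v\le K(w+\eta^2b)/m$, and so $\sqrt{pv}+pa/m\le K\kappa$.

Put $y=\mathbb E\big[\psi\Pr[O(G)\in A\mid G]\big]$. Apply Lemma 5, average over $G$, and remove $\mathbf 1_{\mathcal E}$ by the Cauchy–Schwarz inequality. For both $O=O^0$ and $O=O^\eta$, this gives
$$\big|\mathbb E[\psi;O\in A]-y\big|\le K\kappa y+Ke^{-p}\|\psi\|_2 .$$
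As $K\kappa\le1/2$, the case $O=O^0$ yields $y\le2\mathbb E[\psi;O^0\in A]+Ke^{-p}\|\psi\|_2$. The triangle inequality completes the proof. ∎

#### Proof of Lemma 7

Cut the segment from $P_k$ to $P_k'$ into a constant number of equal pieces. This lets us assume $0<\gamma\le c$.

Next, replace both densities on $H^c$ by their averages over $H^c$. This preserves the hypotheses. It changes each reduced view by at most $e^{-2p}$ in total variation, because the kept entries are unaffected when $b$ entries lie in $H$. On $H^c$ the two densities now differ by $|P'_k(H)-P_k(H)|/(1-q)\le K\gamma\beta$.

For $x\in[0,1]$, put
$$P_k^x=(1-x)P_k+xP_k',\qquad s_k=\frac1{4\gamma}\frac{d(P'_k-P_k)}{dP^x_k}.$$
Then $|s_k|\le1/2$ everywhere, $|s_k|\le K\beta$ on $H^c$, and $(1+\eta s_k)P^x_k=P_k^{x+\eta/(4\gamma)}$. By symmetry, it suffices to prove one direction of closeness.

*Case $4\gamma\ge b^{-1/2}$.* Apply Lemma 8 at $x=0$, with $\psi=1$ and $\eta=\eta_0=4\gamma$. The loss is at most $K\sqrt{\gamma bp/m}$, and $\sqrt{\gamma b}\le2\gamma b^{3/4}$ in this case.

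*Case $4\gamma<b^{-1/2}$.* We bound a derivative by an increment plus the variation of the derivative, as in Landau's interpolation inequality. Fix $x$ and $A$. Use Lemma 8 with base laws $P_k^x$ and $\eta_0=b^{-1/2}$, so that $\kappa=b^{1/4}\sqrt{p/m}$. Define
$$f(\eta)=\mathbb E\Big[\prod_k(1+\eta s_k(Z_k));\ O^0\in A\Big],\qquad s=\sum_ks_k(Z_k).$$
Thus $f(\eta)$ is the probability of $A$ under the reduced view of $\bigotimes_k(1+\eta s_k)P^x_k$. By (4), $\|s\|_2\le K\sqrt b$. Lemma 8 with $\psi=1$, applied to $s_k$ and to $-s_k$, gives
$$|f(\pm\eta_0)-f(0)|\le K(\kappa f(0)+e^{-p}).\tag{6}$$

Except with probability $e^{-2p}$, at most $768b$ entries of $Z$ lie in $H$, and then $\sum_ks_k(Z_k)^2\le Kb$. On that event, the bound $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ implies
$$\eta_0|s|\le e^{\eta_0s}+e^{-\eta_0s}\le K\prod_k(1+\eta_0s_k)+K\prod_k(1-\eta_0s_k).$$
Use (6) on this event and Cauchy–Schwarz on its complement. We obtain
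$$\mathbb E[|s|;O^0\in A]\le K\sqrt b\,(f(0)+e^{-p}).\tag{7}$$

Redrawing at rate $\eta$ turns the law $(1+\xi s_k)P^x_k$ into $\big(1+(\eta+(1-\eta)\xi)s_k\big)P^x_k$. Differentiating at $\xi=0$ gives
$$(1-\eta)f'(\eta)=\mathbb E[s;O^\eta\in A].$$
Apply Lemma 8 to the two weights $1+\max\{\pm s,0\}$, subtract, and use (7). For $0\le\eta\le\eta_0$,
$$|(1-\eta)f'(\eta)-f'(0)|\le K\sqrt b\,(\kappa f(0)+e^{-p}).$$
By (6) and the mean value theorem, $|f'(\eta)|$ obeys the same bound for some $\eta\in(0,\eta_0)$. Hence $|f'(0)|$ does too.

Let $F(x)$ be the probability of $A$ under the reduced view of $\bigotimes_kP_k^x$. Then $F(x)=f(0)$ and $F'(x)=4\gamma f'(0)$. For every $x\in[0,1]$ we have shown
$$|F'(x)|\le K\gamma b^{3/4}\sqrt{p/m}\;F(x)+Ke^{-p}.$$
Grönwall's inequality finishes the proof. ∎

### B Lower Bounds

Write $\Gamma_\theta(X)=\ln\mathbb Ee^{\theta(X-\mathbb EX)}$. Let $\mathbb E$ and $\mathbb E'$ refer to two datasets that differ only in $g_1$.

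**Lemma 9 (Testing).** Let $X=V+B$ be a bounded statistic of the view, where $V$ depends only on the messages of user 1 and $B$ only on those of the others. If $\Gamma_{2\theta}(X)\le L/2$, then
$$\epsilon^{uc}\ge\ln\frac{\mathbb Ee^{\theta V}}{\mathbb E'e^{\theta V}}-2\delta^{1/4}.$$

*Proof.* Let $P,P'$ be the laws of the view. The measure $(P-e^{\epsilon^{uc}}P')_+$ has mass at most $\delta$ and is dominated by $P$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta X}\le e^{\epsilon^{uc}}\mathbb E'e^{\theta X}+(\delta\,\mathbb Ee^{2\theta X})^{1/2}.$$
The hypothesis and Jensen's inequality bound the last term by $\delta^{1/4}\mathbb Ee^{\theta X}$. Cancel the factor $\mathbb Ee^{\theta B}$ and use $\ln(1-y)\ge-2y$ for $0\le y\le1/2$. ∎

#### Proof of Theorem 3

**Step (i) The cutoff.** On inputs 0 and 1, the depth of a Clip-Laplace output has distribution functions
$$F^0(u)=\frac{e^{\lambda u}-1}{e^\lambda-1},\qquad F^1(u)=1-\frac{\sinh(\lambda(1-u))}{\sinh\lambda}.$$
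Their derivatives lie in $[1/e,e]$. The first is convex and the second concave, so $F^0(u)\le u\le F^1(u)$. Local privacy then gives $F^1(u)-F^0(u)\le2\epsilon u$.

Write the $\beta$-quantile of $F^0$ as $\beta+\ell(\epsilon)$. It equals $\lambda^{-1}\ln(1-\beta+\beta e^\lambda)$. For $0\le\lambda\le1/2$, the second derivative of this logarithm is within a factor $e^{1/2}$ of $\beta(1-\beta)$. Taylor's theorem gives
$$\epsilon\beta/14\le\ell(\epsilon)\le\epsilon\beta/2.\tag{8}$$

Let $X$ count all messages with depth in a window $(u_1,u_2]$. For one user, let $N(u)$ count her perturbed entries of depth at most $u$, before selection. She contributes $R+D$ to $X$, where
$$R=(b-N(u_1))_+-(b-N(u_2))_+$$
counts kept entries and $D$ counts pads. The variable $D$ is binomial and independent of $R$, and its law does not depend on her data. Note that
$$0\le R\le(b-N(u_1))_+,\qquad 0\le N(u_2)-N(u_1)-R\le(N(u_2)-b)_+.\tag{9}$$

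**Step (ii) The signal.** Let user 1 hold $\mathbf 0$ under $\mathbb E$ and $\mathbf 1$ under $\mathbb E'$. Put $w=\max\{\epsilon b,\sqrt b\}$. We choose a window with $u_2\le2\beta$ and $d(u_2-u_1)\le Kw$ for which her count satisfies
$$\ln\frac{\mathbb Ee^{\theta R}}{\mathbb E'e^{\theta R}}\ge c\,\theta\epsilon b\qquad\text{for }0<\theta\le cb^{-1/2}.\tag{10}$$
The absolute constants $K_1\le K_2$ below are chosen in this order, and $b$ is large in terms of both.

*Case 1: $\epsilon\sqrt b\ge K_1$.* Take $u_1=\beta+\ell(\epsilon)/3$ and $u_2=\beta+2\ell(\epsilon)/3$. Then $\mathbb EN(u_2)\le b$, so (8) and (9) give $\mathbb ER\ge c\epsilon b-\sqrt b$. Also $\mathbb E'N(u_1)\ge b$, so $R\le|N(u_1)-\mathbb E'N(u_1)|$. By Jensen's inequality,
$$\ln\mathbb Ee^{\theta R}\ge\theta(c\epsilon b-\sqrt b),\qquad \ln\mathbb E'e^{\theta R}\le\theta\sqrt b\,\ln\mathbb E'e^{R/\sqrt b}\le K\theta\sqrt b.$$
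This proves (10) when $K_1$ is large.

*Case 2: $\epsilon\sqrt b<K_1$.* Take $u_1=\beta$ and $u_2=\beta+K_2\sqrt b/d$. Put $\varphi(y)=\mathbb E(b-\mathrm{Bin}(d,y))_+$, so that
$$-\varphi'(y)=d\Pr[\mathrm{Bin}(d-1,y)\le b-1].$$
This probability decreases in $y$. By the Berry–Esseen theorem, it is at least $1/4$ for $y\le\beta$. By (8), $F^0(u_2)\ge\beta+K_2\sqrt b/(2ed)$. By Chebyshev's inequality, the probability is then at most $8e^2/K_2^2$ for $y\ge F^0(u_2)$.

Moreover, $F^0(u_1)\le\beta-\ell(\epsilon)/e$, $F^1(u_1)\ge\beta$, and $F^1(u_2)-F^0(u_2)\le4\epsilon\beta$. Hence, for large $K_2$,
$$\mathbb ER-\mathbb E'R=\int_{F^0(u_1)}^{F^1(u_1)}|\varphi'|-\int_{F^0(u_2)}^{F^1(u_2)}|\varphi'|\ \ge\ \frac{\epsilon b}{56e}-\frac{32e^2\epsilon b}{K_2^2}\ \ge\ c\epsilon b.$$

It remains to control $\rho=e^{\theta R}-1-\theta R$. By (9), $R$ is at most a binomial variable with mean at most $K\sqrt b$. So $(\mathbb E'\rho^2)^{1/2}\le K\theta^2b$ and $\mathbb E'e^{\theta R}\le K$.

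Almost surely, $R$ is a function of the censored depths $\min\{t(Z_{1k}),u_2\}$. The two laws of one censored depth have likelihood ratio within $e^{\pm\epsilon}$, and their total variation distance is at most $K\epsilon\beta$. Their $\chi^2$-divergence is thus at most $K\epsilon^2\beta$. For all $d$ coordinates it is at most $e^{K\epsilon^2b}-1\le K\epsilon^2b$. Cauchy–Schwarz gives
$$|\mathbb E\rho-\mathbb E'\rho|\le K(\theta\sqrt b)\,\theta\epsilon b.$$
So $\mathbb Ee^{\theta R}-\mathbb E'e^{\theta R}\ge c\theta\epsilon b$ when $\theta\sqrt b$ is small. Since $\theta\epsilon b\le K$, this proves (10).

**Step (iii) The noise.** Let $0<4\theta\le b^{-1/2}$, and let each user hold $\mathbf 0$ or $\mathbf 1$. Every pad count satisfies $\Gamma_{2\theta}(D_i)\le K\theta^2w$. We use the Cauchy–Schwarz bound
$$2\Gamma_{2\theta}(Y+Y')\le\Gamma_{4\theta}(Y)+\Gamma_{4\theta}(Y').$$

Each of the two terms of $R_i$ is a 1-Lipschitz function of a binomial $N$ with mean at most $Kb$. By symmetrization, its centered moment generating function at $4\theta$ is at most $\mathbb E\cosh(4\theta(N-\tilde N))$, where $\tilde N$ is an independent copy. Hence every user satisfies
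$$\Gamma_{2\theta}(R_i)\le K\theta^2b.\tag{11}$$

For $0\le\Delta\le b$, call user $i$ *$\Delta$-clear* if $\mathbb EN_i(u_1)\ge b+\Delta$ or $\mathbb EN_i(u_2)\le b-\Delta$. By (9), we can then write $R_i=Y+Y'$, where $Y$ is either 0 or $N_i(u_2)-N_i(u_1)$, and $|Y'|\le(\zeta-\Delta)_+$. Here $\zeta=\pm(N-\mathbb EN)$ for a binomial $N$ with mean at most $Kb$.

We have $\Gamma_{4\theta}(Y)\le K\theta^2w$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives
$$\Gamma_{4\theta}(Y')\le8\theta^2\,\mathbb E\big[Y'^2e^{4\theta|Y'|}\big]\le K\theta^2b\,\mathbb E\big[e^{2|\zeta|/\sqrt b};\ \zeta>\Delta\big].$$
By the Cauchy–Schwarz and Bernstein inequalities, a $\Delta$-clear user therefore satisfies
$$\Gamma_{2\theta}(R_i)\le K\theta^2\big(w+be^{-c\Delta^2/b}\big).\tag{12}$$

Now choose the data of each user $i\ge2$, and put $\Delta_i=cb\max\{\epsilon,\epsilon_i\}$.

- In Case 1 with $\epsilon_i\le14\epsilon$, take $g_i=\mathbf 1$. Then $\mathbb EN_i(u_1)\ge du_1\ge b+\epsilon b/42$, so she is $\Delta_i$-clear.
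- In Case 1 with $\epsilon_i>14\epsilon$, or in Case 2 with $\epsilon_i\sqrt b\ge28K_2$, take $g_i=\mathbf 0$. By (8), $u_2\le\beta+\ell(\epsilon_i)/2$. Then $\mathbb EN_i(u_2)\le b-c\epsilon_ib$, so she is $\Delta_i$-clear.
- Otherwise, take $g_i=\mathbf 0$. Here $\Delta_i^2/b\le K$, so (11) already implies (12) with $\Delta=\Delta_i$.

Sum over the users, using (11) for user 1. This gives $\Gamma_{2\theta}(X)\le K\theta^2b\,n_{\rm eff}$. Choose
$$\theta=cb^{-1/2}\min\{1,\sqrt{L/n_{\rm eff}}\}.$$
Lemma 9 applies, the pads of user 1 cancel from its ratio, and (10) gives the theorem. ∎

#### Proof of the Lower Bound in Corollary 2

Let user 1 hold $\mathbf 1$ under $\mathbb E$ and $-\mathbf 1$ under $\mathbb E'$, and let the others hold $\mathbf 0$. Let $X$ be the sum of the signs of all messages in $H$, and put $\theta=c\sqrt{L/(nb)}$.

Each user sends at most $b+\mathrm{Bin}(d-b,q)$ messages in $H$. Given all magnitudes, the signs are independent. They have mean zero, except that a kept entry $z$ of user 1 has mean $\pm\tanh(\epsilon|z|/2)$, with the plus sign under $\mathbb E$. Hoeffding's lemma, $\mathbb EX\ge0$ and (3) give
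$$\Gamma_{2\theta}(X)\le K\theta^2nb+\theta\epsilon b\le L/2.$$

Let $J$ be the number of her kept entries in $H$, and let $V$ be the sum of their signs. Her magnitudes have the same law under both inputs, and $|z|\ge1/32$ on $H$. Given the magnitudes, the ratio of the two conditional expectations of $e^{\theta V}$ is the following product over these $J$ entries:
$$\prod_z\frac{1+\tanh\theta\,\tanh(\epsilon|z|/2)}{1-\tanh\theta\,\tanh(\epsilon|z|/2)}\ \ge\ e^{c\theta\epsilon J}.$$
Since $\Pr[J<b]\le e^{-cb}$ and $|\theta V|\le\sqrt b$, the event $J=b$ carries at least half of $\mathbb E'e^{\theta V}$. Therefore
$$\frac{\mathbb Ee^{\theta V}}{\mathbb E'e^{\theta V}}\ge\frac{1+e^{c\theta\epsilon b}}2\ge e^{c\theta\epsilon b/2}.$$
Her pads cancel as before, and Lemma 9 gives $\epsilon^{uc}\ge c\epsilon\sqrt{bL/n}-2\delta^{1/4}$. ∎
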